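# Coordination of Unstable Linear Agents Over Undirected Networks With a Data Rate Independent of the Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note asks how many bits per step noise-free linear agents with unmeasurable states must exchange in order to observe their neighbors and synchronize under a given certainty-equivalence control law. For every detectable agent model, exponentially unstable or not, and every feedback gain, we construct one finite-alphabet encoder–decoder that succeeds on every undirected graph on which the gain succeeds with exact communication. It needs no knowledge of the number $N$ of agents, the Laplacian spectrum, the stability margin or the size of the initial states. The result extends to digraphs with reversible strongly connected components. For agents with no eigenvalue outside the unit circle, one bit per step suffices on every digraph on which the gain succeeds. Conversely, the rate must be at least $2-1/N$ times the topological entropy of an agent, and for first-order agents the factor two is attained asymptotically as the pole grows. Earlier quantized-observer protocols with a prescribed scaling need order $\log N$ bits to avoid saturation. For exponentially unstable agents on arbitrary digraphs, our bound remains graph dependent.

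## I. Introduction

Agents that cooperate over a digital network can send only finitely many bits per step. A protocol is scalable only if this number stays bounded as the network grows.

For single integrators, Carli *et al.* [2], [3] obtained exact average consensus by dynamic encoding, either with an infinite logarithmic alphabet or with a sufficient number of levels that grows with $N$. Li *et al.* [4] proved that one bit is enough on every connected graph. Small channel capacity theorems of this kind followed for double integrators [5], integrator chains [6] and high-order oscillators [7]. In [4]–[7] the agents have no eigenvalue outside the unit circle, and the control gain is tuned to the graph. Qiu *et al.* [7] point out that their perturbation method does not reach exponentially unstable agents. In distributed optimization, related results use compressors with a relative error bound [8], which a fixed finite alphabet cannot provide, or codewords of variable length [9].

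For general linear agents, You and Xie [10] gave a finite, graph-dependent data rate under state feedback. Meng, Li and Zhang [1] treated unmeasurable states. They showed that detectability, together with a gain $K$ that stabilizes all the matrices $A-\lambda_i(\mathcal L)BK$, gives inter-agent state observation and cooperative stabilization at a finite rate. Their number of levels grows with $N$ and with the bound on the initial states, and they asked whether a rate independent of $N$ exists. To our knowledge, this question has remained open for exponentially unstable agents.

Instability makes the question difficult for two reasons. The gain cannot be made small, so the network cannot be slowed down to suit the channel. Moreover, distant parts of the network drift apart exponentially before they hear from each other. The ratio between the range and the resolution needed by a quantizer with a prescribed scale is then unbounded.

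In this note we keep the control law of [1], with an arbitrary gain, and redesign only the communication protocol.

- Theorem 1 answers the question for undirected graphs, and for digraphs with reversible strongly connected components. One encoder–decoder, designed from $(A,B,C,K)$, works from all initial states on every such graph that $K$ synchronizes.
- Theorem 2 gives an explicit rate for any digraph that $K$ synchronizes. The rate depends on the graph only through two norm bounds.
- Theorem 3 shows that one bit suffices on all these digraphs if $\rho(A)\le1$.
- Theorem 4 gives the entropy lower bound and its asymptotic sharpness for first-order agents.
- Theorem 5 shows that the protocols of [1] cannot have a bounded rate for unstable first-order agents if saturation is to be avoided.

We use the following notation. The Euclidean norm and its induced norm are $\|\cdot\|$, the spectral radius is $\rho(\cdot)$, and $\mathbf 1$ is the vector of ones. A matrix is Schur if its spectral radius is less than one. The entropy $h(A)$ is the sum of $\log_2|\lambda|$ over the eigenvalues of $A$ with $|\lambda|>1$. A variable without its agent index denotes the stack over all agents. For positive weights $\omega_j$, we put $\|x\|_\omega^2=\sum_j\omega_j\|x_j\|^2$ and use the same symbol for the induced norm.

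## II. Problem Formulation

There are $N\ge2$ agents
$$x_j(t+1)=Ax_j(t)+Bu_j(t),\qquad y_j(t)=Cx_j(t),\tag{1}$$
with $x_j(t)\in\mathbb R^n$. The digraph $\mathscr G$ has a nonnegative adjacency matrix $\mathscr A=[a_{ij}]$ with zero diagonal, where $a_{ij}>0$ means that $i$ hears $j$. Put $\deg_i=\sum_ja_{ij}$ and $\mathcal L=\operatorname{diag}(\deg_i)-\mathscr A$. The eigenvalues of $\mathcal L$ are $\lambda_1=0,\lambda_2,\dots,\lambda_N$, ordered by real part. Let $\pi\ge0$ satisfy $\pi^T\mathcal L=0$ and $\pi^T\mathbf 1=1$.

We say that $\mathscr G$ has *reversible components* if there are $\omega_i^0>0$ such that $\omega_i^0a_{ij}=\omega_j^0a_{ji}$ whenever $i$ and $j$ lie in the same strongly connected component. This covers undirected graphs, acyclic digraphs, and leader–follower graphs with undirected links among the followers.

A *communication protocol* has a finite alphabet $\mathcal S$ and rate $R=\log_2|\mathcal S|$. At each time $t\ge1$, agent $j$ broadcasts one symbol $s_j(t)\in\mathcal S$. This symbol is a function of the agent's outputs and of the symbols it has sent and received, all up to time $t-1$. A decoder computes $\hat x_j(t)$ from $s_j(1),\dots,s_j(t)$ alone, so $j$ and all its receivers hold the same estimate. As in [1], the control law is
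$$u_i(t)=K\sum_ja_{ij}\big(\hat x_j(t)-\hat x_i(t)\big).\tag{2}$$
The objectives are inter-agent state observation and cooperative stabilization:
$$E_j(t):=x_j(t)-\hat x_j(t)\to0,\qquad x_i(t)-x_j(t)\to0\qquad\text{for all }i,j.\tag{3}$$
Under (2) we have $\sum_j\pi_jx_j(t)=A^t\bar x$, where $\bar x=\sum_j\pi_jx_j(0)$. Hence (3) implies $x_j(t)-A^t\bar x\to0$.

A protocol is *universal* if all agents on all graphs use the same encoder and decoder, and each agent knows only its own weights $a_{jk}$, which (2) already requires. If $\rho(A)<1$, then $\hat x_j\equiv0$ achieves (3). We therefore assume $\rho(A)\ge1$ throughout.

We now describe the main protocol. Its parameters are:

- a matrix $G$ and a number $\gamma_0$ with $\rho(A-GC)<\gamma_0<1$;
- a real polynomial $\nu(z)=\sum_{l=0}^r\nu_lz^{r-l}$ with $\nu_0=1$, divisible by $\det(zI-A)$;
- numbers $d>0$, $c_*>1$ and $\varepsilon\in(0,1)$, and positive integers $T,J,L$.

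Put $\bar\nu=\max_l|\nu_l|$ and $H=2^J$. Call $t$ *idle* if $T$ divides $t$, and *active* otherwise. Let $\Lambda(t)=c_*$ at idle times and $\Lambda(t)=c_*H$ at active times.

The quantizer $Q$ rounds each coordinate toward zero to the set $\{0,\pm1,\pm(1-\varepsilon),\dots,\pm(1-\varepsilon)^L\}$. Thus $\|Q(v)\|\le\|v\|$ and $\|v-Q(v)\|\le\|v\|$ for all $v\in\mathbb R^n$, and
$$\|v-Q(v)\|\le\varepsilon\|v\|+\sqrt n(1-\varepsilon)^L\qquad\text{if }\|v\|\le1.\tag{4}$$

A symbol is a pair $s_j(t)=(\ell_j(t),m_j(t))$, where $\ell_j(t)\in\{0,\dots,J\}$ and $m_j(t)$ is a value of $Q$. The decoder is
$$\sigma_j(t)=2^{-\ell_j(t)}\Lambda(t-1)\sigma_j(t-1),\qquad \hat x_j(t)=\sigma_j(t)m_j(t)-\sum_{l=1}^r\nu_l\hat x_j(t-l),\tag{5}$$
with $\sigma_j(0)=1$ and $\hat x_j(t)=m_j(t)=0$ for $t\le0$. The encoder has three parts.

*1) Observer and gate.* Starting from $\check x_j(0)=\tilde x_j(0)=0$ and $\eta_j(0)=1$, compute
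$$\begin{aligned}
\check x_j(t+1)&=A\check x_j(t)+Bu_j(t)+G\big(y_j(t)-C\check x_j(t)\big),\\
b_j(t)&=\check x_j(t+1)-A\tilde x_j(t)-Bu_j(t),\\
\big(w_j(t),\eta_j(t+1)\big)&=\begin{cases}\big(b_j(t),\ \gamma_0\eta_j(t)\big),&\|b_j(t)\|\le\eta_j(t),\\ \big(0,\ (\|A\|+1)\eta_j(t)\big),&\text{otherwise},\end{cases}\\
\tilde x_j(t+1)&=A\tilde x_j(t)+Bu_j(t)+w_j(t).
\end{aligned}\tag{6}$$
In the first case we say that the gate is open. We set $\tilde x_j$, $u_j$ and $w_j$ to zero at negative times.

*2) Scale.* Put $e_j=\tilde x_j-\hat x_j$ and $\xi_j(t)=\sum_{l=0}^r\nu_l\tilde x_j(t-l)$, and define the *demand*
$$f_j(t)=\|\xi_j(t)\|+\eta_j(t)+\bar\nu\sum_{l=1}^r\big(\|e_j(t-l)\|+\|w_j(t-l)\|\big).$$
Let $P=\mathscr A/d$. Take $\ell_j(t+1)$ to be the largest $\ell\in\{0,\dots,J\}$ such that
$$2^{-\ell}\Lambda(t)\sigma_j(t)\ge\max\Big\{f_j(t+1),\ \frac{\Lambda(t)}H\big(P\sigma(t)\big)_j\Big\},\tag{7}$$
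or zero if there is none. Agent $j$ obtains $(P\sigma(t))_j$ from the decoders it runs for its neighbors.

*3) Innovation.* Put $v_j(t)=\tilde x_j(t)+\sum_{l=1}^r\nu_l\hat x_j(t-l)$. Send $m_j(t)=Q(v_j(t)/\sigma_j(t))$ at active times and $m_j(t)=0$ at idle times.

**Remark 1.** Under (7), all scales are first multiplied by a common factor. Each agent then lowers its own scale as far as its demand and its neighbors' scales allow. This preserves the entrywise inequality $P\sigma\le H\sigma$, so an agent's scale is already large when a large signal reaches it. The idle times let the scales travel slightly faster than the signals. The predictor $\nu$ removes the dependence on the stability margin, and the gate removes the dependence on the initial states. Unlike the encoder of [1], ours uses the neighbors' scales, and our decoders start from fixed values.

**Remark 2.** The gate is a form of the zooming of Brockett and Liberzon [11], and (4) is a truncated form of the sector bound for logarithmic quantizers [12]. Quantizing a prediction error is classical and is used in [1]–[7]. The inequality $P\sigma\le H\sigma$ is modeled on the $A_1$ weights in Rubio de Francia's majorant construction [13]. The step we add is to maintain such a majorant causally, with finite messages, inside an unstable feedback loop.

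## III. Main Results

Put $M=I_N\otimes A-\mathcal L\otimes BK$ and
$$\Phi(t)=\sum_{l=0}^{\min(t,r)}\nu_lM^{t-l},\qquad g_\lambda(t)=\sum_{l=0}^{\min(t,r)}\nu_l(A-\lambda BK)^{t-l}.$$
We use three assumptions.

**A1)** The matrices $A-\lambda_iBK$, $i=2,\dots,N$, are Schur.

**A2)** $(A,C)$ is detectable.

**A3)** For given $\nu$, $d$, $\Gamma$ and an integer $\mu\ge1$, there are positive weights $\omega_j$ such that
$$\max_j\deg_j\le d,\qquad\|\mathscr A\|_\omega\le d,\qquad\sum_{t\ge0}(t+2)^\mu\|\Phi(t)\|_\omega\le\Gamma.$$

Assumption A1) holds exactly when $K$ synchronizes the network with exact communication. The weights in A3) are used only in the analysis.

Since $\rho(A)\ge1$, A1) makes zero a simple eigenvalue of $\mathcal L$. The matrix $M$ acts as $A$ on $\mathbf 1\otimes\mathbb R^n$ and is Schur on the invariant complement $\mathcal V=\ker(\pi^T\otimes I_n)$. We have $\nu(A)=0$, and $\Phi(t)=M^{t-r}\nu(M)$ for $t\ge r$. Therefore $\Phi(t)$ decays exponentially on each fixed graph satisfying A1).

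Write $q_j=\sigma_jm_j$. By (5), $q_j(t)=\sum_{l=0}^r\nu_l\hat x_j(t-l)$. The definitions and (2) then give
$$e_j(t)=v_j(t)-q_j(t),\qquad v_j(t)=\xi_j(t)-\sum_{l=1}^r\nu_le_j(t-l),\tag{8}$$
$$\xi_j(t+1)=A\xi_j(t)+BK\sum_ka_{jk}\big(q_k(t)-q_j(t)\big)+\sum_{l=0}^r\nu_lw_j(t-l).\tag{9}$$
Also $\tilde x(t+1)=M\tilde x(t)+(\mathcal L\otimes BK)e(t)+w(t)$, so that
$$\xi(t)=\sum_{l=1}^t\Phi(l-1)\big[(\mathcal L\otimes BK)e(t-l)+w(t-l)\big].\tag{10}$$

Theorem 2 is proved in this section, and the other theorems in the Appendix.

**Theorem 1.** *Let A2) hold and let $K$ be any gain. There is a universal protocol, whose finite rate depends only on $A$ and $BK$, with the following property. On every graph that has reversible components and satisfies A1), and from every initial state, (3) holds with exponential convergence.*

The convergence factor and the size of the transient may depend on the graph. The alphabet does not, even when $N\to\infty$, the numbers of neighbors are unbounded, and $\max_{i\ge2}\rho(A-\lambda_iBK)\to1$.

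**Remark 3.** A prescribed speed can also be kept. Let $0<\gamma<1$ and let $(A/\gamma,C)$ be detectable. Apply Theorem 1 to $(A/\gamma,B/\gamma,C)$, with all signals divided by $\gamma^t$. One alphabet then gives errors $o(\gamma^t)$ on every graph with reversible components and $\max_{i\ge2}\rho(A-\lambda_iBK)<\gamma$.

**Remark 4.** Consider stabilizable and detectable single-input agents with no eigenvalue on the unit circle, and put $\mathsf m=2^{h(A)}$. For undirected graphs, the sufficient condition of [1] and [10] reads $\lambda_N/\lambda_2<(\mathsf m+1)/(\mathsf m-1)$. Let $K_*$ reflect the unstable eigenvalues in the unit circle and keep the others. Then
$$\det(zI-A+\lambda BK_*)=(1-\lambda)\det(zI-A)+\lambda\det(zI-A+BK_*).$$
For $|z|\ge1$, the modulus of the first determinant on the right is at most $\mathsf m$ times that of the second. So $A-\lambda BK_*$ is Schur for $\mathsf m/(\mathsf m+1)<\lambda<\mathsf m/(\mathsf m-1)$. Every graph meeting the condition therefore satisfies A1) with a scalar multiple of $K_*$. Absorbing the scalar into the weights, we get a rate depending only on $(A,B)$ throughout the range of that condition.

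Theorem 1 follows from a quantitative result for general digraphs.

**Theorem 2.** *Let A2) hold, and fix $\nu,\mu,d,\Gamma$. Put $\kappa=d\|BK\|$ and*
$$\begin{gathered}
\Theta=(1+2\kappa)\Gamma+\bar\nu(r+1)^{\mu+1},\qquad c_*=\|A\|+3+2\bar\nu+2\kappa,\qquad\varepsilon=\frac1{6\Theta},\\
T=\big\lceil(3\Theta)^{1/\mu}\big\rceil,\qquad J=\big\lceil T\log_2(12c_*)\big\rceil,\qquad L=\big\lceil6\Theta\ln(24\sqrt n\,H\Theta T^\mu)\big\rceil.
\end{gathered}\tag{11}$$
*The protocol of Section II then has rate*
$$R=\log_2(J+1)+n\log_2(2L+3).$$
*It achieves (3) exponentially, from every initial state, on every digraph satisfying A1) and A3).*

**Proof.** *Step 1: the gates eventually stay open.* The observer error is $x_j(t)-\check x_j(t)=(A-GC)^tx_j(0)$. By (6), $\check x_j(t+1)-\tilde x_j(t+1)=b_j(t)-w_j(t)$. Hence
$$b_j(t+1)=A\big(b_j(t)-w_j(t)\big)+GC(A-GC)^{t+1}x_j(0).$$
For all $t$ beyond some $t_0$, the last term has norm at most $\gamma_0^{t+1}\le\eta_j(t+1)$. So a gate that opens after $t_0$ stays open.

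If it never opened after $t_0$, we would have $\|b_j(t)\|=O(t\|A\|^t)$, while $\eta_j(t)$ would be a positive multiple of $(\|A\|+1)^t$. This is impossible. Thus $\tilde x_j(t)=\check x_j(t)$ for large $t$, and for some finite $Y$,
$$\|w(t)\|_\omega\le\|\eta(t)\|_\omega\le Y\gamma_0^t,\qquad t\ge0.\tag{12}$$

*Step 2: no quantizer saturates.* We claim that, entrywise,
$$f(t)\le\sigma(t),\qquad P\sigma(t)\le H\sigma(t).\tag{13}$$
This holds at $t=0$, because $f(0)=\sigma(0)=\mathbf 1$ and $P\mathbf 1\le\mathbf 1$.

By (8) and the properties of $Q$, each of $\|v_j(t)\|$, $\|q_j(t)\|$, $\|e_j(t)\|$ and $\|w_j(t)\|$ is at most $f_j(t)$. Moreover,
$$\begin{aligned}
\|A\xi_j(t)\|+\eta_j(t+1)&\le(\|A\|+1)f_j(t),\\
\Big\|\sum_{l=0}^r\nu_lw_j(t-l)\Big\|&\le f_j(t),\\
\bar\nu\sum_{l=0}^{r-1}\big(\|e_j(t-l)\|+\|w_j(t-l)\|\big)&\le(1+2\bar\nu)f_j(t).
\end{aligned}$$
Together with (9), these bounds give
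$$f_j(t+1)\le(c_*-\kappa)f_j(t)+\kappa\big(Pf(t)\big)_j.$$
The last term can be omitted when $t$ is idle, since then $q(t)=0$.

Suppose that (13) holds at time $t$. In both cases we get $f_j(t+1)\le\Lambda(t)\sigma_j(t)$, so $\ell=0$ satisfies (7). The chosen $\ell_j(t+1)$ therefore satisfies (7) as well, which gives $f(t+1)\le\sigma(t+1)$. Since $\sigma(t+1)\le\Lambda(t)\sigma(t)$, (7) also gives
$$P\sigma(t+1)\le\Lambda(t)P\sigma(t)\le H\sigma(t+1).$$
This proves (13). In particular $\|v_j(t)\|\le\sigma_j(t)$, and (4) yields
$$\|e(t)\|_\omega\le\begin{cases}\varepsilon\|f(t)\|_\omega+\sqrt n(1-\varepsilon)^L\|\sigma(t)\|_\omega,&t\text{ active},\\ \|f(t)\|_\omega,&t\text{ idle}.\end{cases}\tag{14}$$

*Step 3: the demands control the scales.* Either $\ell_j(t+1)=J$, or the next larger integer violates (7). In both cases,
$$\sigma_j(t+1)\le2f_j(t+1)+\frac{\Lambda(t)}H\Big(\sigma_j(t)+2\big(P\sigma(t)\big)_j\Big).$$
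Since $\|P\|_\omega\le1$,
$$\|\sigma(t+1)\|_\omega\le2\|f(t+1)\|_\omega+\frac{3\Lambda(t)}H\|\sigma(t)\|_\omega.$$
The factor $3\Lambda(t)/H$ equals $3c_*$ at active times and $3c_*/H$ at idle times. Any $l$ consecutive times contain at least $l/T-1$ idle ones, and $H\ge(12c_*)^T$. So a product of $l$ consecutive factors is at most $(3c_*)^lH^{1-l/T}\le4^{-l}H$. Using $\sigma(0)=f(0)$, we obtain
$$\|\sigma(t)\|_\omega\le2H\sum_{l=0}^t4^{-l}\|f(t-l)\|_\omega.\tag{15}$$

*Step 4: closing the loop.* By A3), $\|\mathcal L\otimes BK\|_\omega\le2\kappa$. Hence (10) gives
$$\|f(t)\|_\omega\le\|\eta(t)\|_\omega+\sum_{l=1}^t\beta_l\big(\|e(t-l)\|_\omega+\|w(t-l)\|_\omega\big),\tag{16}$$
where $\beta_l=(1+2\kappa)\|\Phi(l-1)\|_\omega+\bar\nu\,1_{\{l\le r\}}$. By A3), $\sum_l(1+l)^\mu\beta_l\le\Theta$. The $\beta_l$ decay exponentially, so there is a graph-dependent $\gamma\in(\max\{\gamma_0,1/2\},1)$ with
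$$\sum_{l\ge1}(1+l)^\mu\beta_l\gamma^{-l}\le2\Theta.$$

Let $\tau(t)\in\{0,\dots,T-1\}$ be the residue of $t$ modulo $T$. Put $\psi(t)=(1+\tau(t))^{-\mu}$, which lies in $[T^{-\mu},1]$. For $l\ge1$ we have $\tau(t-l)+l\ge\tau(t)$, and $\tau(t-l)+l\ge T$ if $t$ is idle. Therefore
$$\psi(t-l)\le(1+l)^\mu\psi(t)\ \text{ for all }t,\qquad\psi(t-l)\le(1+l)^\mu T^{-\mu}\ \text{ for idle }t.\tag{17}$$

Choose $Z$ with $(2\Theta+1)Y\le\Theta ZT^{-\mu}$. We prove by induction that
$$\|e(t)\|_\omega\le Z\psi(t)\gamma^t.\tag{18}$$
It holds at $t=0$, since $e(0)=0$. Suppose that it holds before time $t$. By (12), (16) and (17), for every $s\le t$,
$$\|f(s)\|_\omega\le\big(2\Theta Z\psi(s)+(2\Theta+1)Y\big)\gamma^s\le3\Theta Z\psi(s)\gamma^s.$$

If $t$ is idle, the second inequality of (17) improves this to $\|f(t)\|_\omega\le3\Theta ZT^{-\mu}\gamma^t\le Z\gamma^t$. Then (14) gives (18).

If $t$ is active, (15) and $\gamma>1/2$ give $\|\sigma(t)\|_\omega\le12H\Theta Z\gamma^t$. By (14) and (11),
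$$\|e(t)\|_\omega\le\Big(3\varepsilon\Theta\psi(t)+12\sqrt n\,H\Theta\exp(-\varepsilon L)\Big)Z\gamma^t\le\frac{\psi(t)+T^{-\mu}}2Z\gamma^t,$$
which again gives (18).

By Step 1 and (18), $E=(x-\check x)+(\check x-\tilde x)+e$ tends to zero exponentially. The vector $\delta(t)=x(t)-\mathbf 1\otimes A^t\bar x$ lies in $\mathcal V$ and satisfies
$$\delta(t+1)=M\delta(t)+(\mathcal L\otimes BK)E(t).$$
Since $M$ is Schur on $\mathcal V$, $\delta(t)$ also tends to zero exponentially. ∎

**Remark 5.** Every digraph satisfying A1) satisfies A3) with $\nu(z)=\det(zI-A)$ and some $d$ and $\Gamma$. With the other data fixed, the rate is $O(\log\Gamma)$.

The constants are also uniform over some nonreversible families. Fix a compact set $\mathcal K\subset\mathbb C$ on which $A-\lambda BK$ is Schur. Then $g_\lambda(t)$ decays exponentially, uniformly on $\mathcal K\cup\{0\}$. One protocol therefore serves all graphs whose Laplacian is normal with $\lambda_2,\dots,\lambda_N\in\mathcal K$.

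The same holds for strongly connected digraphs for which the numerical range of $\mathcal L$ on $\ker\pi^T$, in the $\pi$-weighted inner product, lies in $\mathcal K$. By [14], the norm of a polynomial in a matrix is at most $1+\sqrt2$ times its maximum modulus on the numerical range. Applying this to the polynomial $\lambda$ and to the entries of $g_\lambda(t)$ gives A3) with $\omega=\pi$ and uniform constants.

For agents that are not exponentially unstable, no structural restriction on the digraph is needed, at the price of slower convergence.

**Theorem 3.** *Let $\rho(A)\le1$, let A2) hold, and let $K$ be any gain. There is a universal protocol with $R=1$ that achieves (3), from every initial state, on every digraph satisfying A1).*

We turn to lower bounds. Stabilizing a single plant requires $h(A)$ bits per step [15]. Cooperation under (2) requires almost twice as many.

**Theorem 4.** *(i) Suppose that a protocol, universal or not, achieves (3) on a digraph with $N$ nodes for all initial states in a neighborhood of the origin. Then $R\ge(2-1/N)h(A)$.*

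*(ii) Let $A=a>1$ and $B=C=K=1$. Let $R^*(a)$ be the least rate of a universal protocol that achieves (3), from all initial states, on all undirected graphs satisfying A1). Then $R^*(a)\ge2\log_2a$, and*
$$\lim_{a\to\infty}\frac{R^*(a)}{\log_2a}=2.$$

Finally, we show why the protocols of [1] have to be changed. For $A=a$, $B=C=1$ and $\hat x(0)=\hat u(0)=0$, they read
$$\begin{aligned}
\hat x_j(t+1)&=a\hat x_j(t)+\hat u_j(t)+\gamma^tG\,Q_{\alpha,L_y}\big(\gamma^{-t}E_j(t)\big),\\
\hat u_j(t+1)&=\hat u_j(t)+\gamma^tQ_{\alpha_u,L_u}\big(\gamma^{-t}(u_j(t+1)-\hat u_j(t))\big).
\end{aligned}\tag{19}$$
Here $Q_{\alpha,L}$ rounds to the nearest of $0,\pm\alpha,\dots,\pm L\alpha$, with $Q_{\alpha,L}(\alpha/2)=\alpha$. It is unsaturated when its argument has modulus at most $(L+\frac12)\alpha$. The rate of (19) is $\log_2[(2L_y+1)(2L_u+1)]$, where $L_y,L_u\ge1$.

**Theorem 5.** *Let $A=a>1$ and $B=C=1$. Let $\mathscr G$ be undirected with diameter $D$, and let A1) hold. Take any $\gamma\in(0,1)$, $\alpha,\alpha_u>0$ and $G\in\mathbb R$ in (19). Suppose that $Q_{\alpha,L_y}$ is never saturated for initial states in some neighborhood of the origin. Then*
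$$L_y^2L_u\ge\frac{c\,a^{D/2}}{D\ln(2N)},$$
*where $c>0$ depends only on $a$. In particular, there is a sequence of regular graphs satisfying A1) with $K=1$ on which such protocols need a rate of order at least $\log N$.*

## IV. Numerical Example

We evaluate (11) for $x_j(t+1)=2x_j(t)+u_j(t)$ and $y_j=x_j$, with $K=1$. On an undirected graph, A1) means that $\lambda_2,\dots,\lambda_N\in(1,3)$.

First consider all undirected graphs with $\lambda_2,\dots,\lambda_N\in[1.5,2.5]$. Take $\nu(z)=z-2$, $\mu=2$ and $d=2.5$. Then $\|\Phi(0)\|=1$ and $\|\Phi(t)\|\le5\cdot2^{-t}$ for $t\ge1$, so $\Gamma=94$ is admissible. We obtain
$$\Theta=580,\qquad c_*=14,\qquad T=42,\qquad J=311,\qquad L<8.1\times10^5.$$
Hence 29 bits per step suffice for every $N$. This family contains the non-bipartite $74$-regular Ramanujan graphs of [16] with edge weights $2/74$. By Theorem 5, unsaturated protocols (19) need an unbounded rate on them.

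For the whole open interval $(1,3)$, take $\nu(z)=(z-2)(z^2-1)^3$, $\mu=1$ and $d=4$. Then $\|\Phi(t)\|\le24$ for $t\le6$, and $\|\Phi(t)\|\le648/(t-1)^3$ for $t\ge7$. So $\Gamma=1040$ is admissible, and 53 bits suffice. The lower bound of Theorem 4 is 2 bits. The constants in (11) have not been optimized.

## V. Conclusion

On undirected graphs, and on digraphs with reversible components, whatever a relative-state gain synchronizes with exact communication it also synchronizes with one fixed finite alphabet. This holds from all initial states and for all detectable agents, including exponentially unstable ones. When $\rho(A)\le1$, one bit suffices on every digraph satisfying A1). These results settle the scalability question of [1] in those cases.

For $\rho(A)>1$, we do not know whether one rate serves all digraphs satisfying A1), because the constants in A3) are not controlled by the spectrum alone. We have determined the optimal rate only asymptotically and only for first-order agents. Disturbances, delays and packet losses are not treated.

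## Appendix

Put $\Omega=\{\lambda>0:\rho(A-\lambda BK)<1\}$ and $\bar g(t)=\sup_{\lambda\in\Omega\cup\{0\}}\|g_\lambda(t)\|$.

**Lemma A.1** (Łojasiewicz inequality [17, Cor. 2.6.7]). *Let $F_1,F_2$ be continuous semialgebraic functions on a compact semialgebraic set. If $F_1$ vanishes wherever $F_2$ does, then $|F_1|^k\le c|F_2|$ for some integer $k\ge1$ and some $c>0$.*

**Lemma A.2.** *The set $\Omega$ is bounded. There are a real monic multiple $\nu$ of $\det(zI-A)$ and a constant $c$, depending only on $A$ and $BK$, such that $\bar g(t)\le c(t+1)^{-3}$ for all $t\ge0$.*

**Proof.** Put $\Delta(z,\lambda)=\det(zI-A+\lambda BK)$. Its coefficients in $z$ are polynomials in $\lambda$ that are bounded on $\Omega$. If $\Omega$ were unbounded, they would be constant, and $A$ would be Schur. So $\Omega$ is bounded. It is open, and it is semialgebraic by the Schur–Cohn test. Its boundary $\partial\Omega$ is therefore finite.

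Let $\chi(z)=\prod_{\lambda\in\partial\Omega}\Delta(z,\lambda)$. On $\{|z|=1\}\times\overline\Omega$, the function $\Delta$ can vanish only when $\lambda\in\partial\Omega$, and then $\chi(z)=0$. Lemma A.1 gives $|\chi|^k\le c|\Delta|$ on this set. Take
$$\nu(z)=\det(zI-A)\,\chi(z)^{4k+3}.$$
For $\lambda\in\Omega$ and $z=\exp(\mathrm i\theta)$,
$$\sum_{t\ge0}g_\lambda(t)z^{-t}=\frac{z^{1-r}\nu(z)\operatorname{adj}(zI-A+\lambda BK)}{\Delta(z,\lambda)}.$$
Each $\theta$-derivative of order at most three is $\chi^{4k}/\Delta^4$ times a matrix polynomial in $z$, $z^{-1}$ and $\lambda$. These derivatives are thus bounded uniformly in $\theta$ and $\lambda\in\Omega$. Three integrations by parts give the claimed bound on the Fourier coefficients $g_\lambda(t)$. For $\lambda=0$, we have $g_0(t)=A^{t-r}\nu(A)=0$ when $t\ge r$. ∎

**Proof of Theorem 1.** Take $\nu$ from Lemma A.2, and set
$$\mu=1,\qquad d=1+\sup(\Omega\cup\{0\}),\qquad\Gamma=1+\sum_{t\ge0}(t+2)\bar g(t)<\infty.$$
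By Theorem 2, it suffices to verify A3) for every graph that has reversible components and satisfies A1).

Number the strongly connected components so that $a_{ij}>0$ implies $\iota(j)\le\iota(i)$, where $\iota(j)$ is the number of the component of $j$. For $0<\epsilon\le1$, put $\omega_j=\epsilon^{2\iota(j)}\omega_j^0$. In the coordinates $\sqrt{\omega_j}\,x_j$, the norm $\|\cdot\|_\omega$ is Euclidean, and $\mathcal L$, $\mathscr A$ and $\Phi(t)$ are block triangular. Their diagonal blocks do not depend on $\epsilon$. Their other blocks carry positive powers of $\epsilon$.

The diagonal blocks of $\mathcal L$ are symmetric. By A1), their eigenvalues lie in $\Omega\cup\{0\}\subset[0,d-1]$, so $\deg_j\le d-1$. Each diagonal block of $\mathscr A$ is a difference of two positive semidefinite matrices of norm at most $d-1$. Hence $\|\mathscr A\|_\omega\le d-1+O(\epsilon)$.

Each diagonal block of $\Phi(t)$ is orthogonally similar to a direct sum of matrices $g_\lambda(t)$ with $\lambda\in\Omega\cup\{0\}$. Since $\Phi(t)$ decays exponentially,
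$$\|\Phi(t)\|_\omega\le\bar g(t)+\epsilon c'\varrho^t,$$
where $c'$ and $\varrho<1$ depend on the graph but not on $\epsilon$ or $t$. Thus A3) holds for small $\epsilon$. The protocol does not involve $\epsilon$. ∎

**Proof of Theorem 3.** We may assume that $\rho(A)=1$ and that some graph satisfies A1). By the Hautus test, $(A,BK)$ is then stabilizable. Fix a real $F$ such that $A+BKF$ is Schur.

From its first $n$ outputs and inputs, agent $j$ computes a vector $x_j^0$ such that $x_j(0)-x_j^0$ is unobservable. By A2), $A^t(x_j(0)-x_j^0)\to0$. Let $p=\sum_j\pi_jx_j^0$, and let $\varphi\in\mathcal V$ solve
$$(\mathcal L\otimes I_n)\varphi=x^0-\mathbf 1\otimes p.$$

From time $n$ on, communication proceeds in phases $k=1,2,\dots$. Let $[\cdot]_k$ round each coordinate to the nearest point of $2^{-k}\mathbb Z\cap[-2^k,2^k]$, and put $W_k=(I_N-\mathcal L/k)\otimes I_n$. In phase $k$, the agents compute
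$$\zeta(0)=[x^0]_k,\qquad\zeta(l+1)=[W_k\zeta(l)]_k,\qquad0\le l<k^2.$$
Agent $j$ broadcasts each $\zeta_j(l)$ bit by bit, in $n(2k+2)$ steps. At the end of the phase, its decoder stores
$$\hat p_j=\zeta_j(k^2),\qquad\hat\varphi_j=\frac1k\sum_{l<k^2}\big(\zeta_j(l)-\zeta_j(k^2)\big).$$
These values are initially zero and are held between updates.

For large $k$, the matrix $W_k$ is stochastic. No clipping then occurs, and the accumulated rounding error is at most $(k^2+1)2^{-k}$ per coordinate. Without rounding, we would have
$$\zeta(l)=\mathbf 1\otimes p+W_k^l(\mathcal L\otimes I_n)\varphi,\qquad\hat\varphi=\varphi-W_k^{k^2}\big(I+k\mathcal L\otimes I_n\big)\varphi.$$
On $\mathcal V$, all eigenvalues of $\mathcal L\otimes I_n$ have positive real parts. A Lyapunov norm therefore gives $\|W_k|_{\mathcal V}\|\le1-c/k$ for large $k$. So $\hat p_j-p$ and $\hat\varphi_j-\varphi_j$ are exponentially small in $k$. Phase $k$ ends at time $O(k^4)$, so these errors decay faster than every power of $t$.

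Let $S(0)=0$ and $S(t+1)=AS(t)+BKA^t$. The decoder runs
$$\begin{aligned}
\hat x_j(t)&=A^t\hat p_j+F\big(\theta_j(t)-A^t\hat\varphi_j-S(t)\hat p_j\big),\\
\theta_j(t+1)&=A\theta_j(t)+BK\hat x_j(t),\qquad\theta_j(0)=0.
\end{aligned}$$
Put $\tilde\theta_j(t)=\theta_j(t)-A^t\varphi_j-S(t)p$. Since $A^t$ and $S(t)$ grow at most polynomially,
$$\hat x_j(t)=A^tp+F\tilde\theta_j(t)+o(1),\qquad\tilde\theta_j(t+1)=(A+BKF)\tilde\theta_j(t)+o(1).$$
Hence $\tilde\theta_j(t)\to0$ and $\hat x_j(t)-A^tp\to0$. By (1) and (2),
$$\begin{aligned}
x(t)&=(I_N\otimes A^t)x(0)-(\mathcal L\otimes I_n)\theta(t)\\
&=\mathbf 1\otimes A^tp+(I_N\otimes A^t)(x(0)-x^0)-(\mathcal L\otimes I_n)\tilde\theta(t).
\end{aligned}$$
The last two terms tend to zero, which proves (3). ∎

**Proof of Theorem 4.** (i) We refine the volume argument of [15]. Assume that $h=h(A)>0$. Choose coordinates in which $A=\operatorname{diag}(A_u,A_s)$, where $A_u$ contains the eigenvalues outside the unit circle. Then $|\det A_u|=2^h$. Consider initial states $x_j(0)=(\zeta_j,0)$ with $\zeta$ in a small cube.

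By (3), the quantity
$$\sup_{t,j}\big(\|E_j(t)\|+\|x_j(t)-A^t\bar x\|\big)$$
is finite for each $\zeta$. It is therefore uniformly bounded on a set $U$ of positive outer measure $|U|$. Below, $c$ denotes constants independent of $t$ and $l$.

Fix $t$. For an integer vector $l$, let $U_l$ be the part of $U$ on which $\lfloor A_u^t\sum_j\pi_j\zeta_j\rfloor=l$. Then
$$|U_l|\le c\,2^{-ht}.$$
Let $n_{jl}$ be the number of words $(s_j(1),\dots,s_j(t))$ that occur on $U_l$. One such word determines $\hat x_j(t)$, which is within a bounded distance of $A^t\bar x$. Each word thus occurs for boundedly many $l$, so
$$\sum_ln_{jl}\le c\,2^{Rt}.$$
The $N$ words together determine all inputs before time $t$ and all estimates at time $t$. They therefore confine each $A_u^t\zeta_j$ to a ball of fixed radius, which gives
$$|U_l|\le c\,2^{-Nht}\prod_jn_{jl}.$$
Combining the two bounds on $|U_l|$ with the arithmetic–geometric mean inequality,
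$$|U_l|=|U_l|^{1-1/N}|U_l|^{1/N}\le c\,2^{-(2-1/N)ht}\sum_jn_{jl}.$$
Summing over $l$ gives $0<|U|\le c\,2^{(R-(2-1/N)h)t}$. Letting $t\to\infty$ proves (i).

(ii) The complete graph with weights $a/N$ satisfies A1) for every $N$. By (i), $R^*(a)\ge2\log_2a$.

For the upper bound, fix $\mu$ and take $\nu(z)=(z-a)(z^2-1)^{\mu+2}$, $d=a+1$ and $\omega=\mathbf 1$. Implied constants below depend only on $\mu$. We have $\bar\nu=O(a)$. The numbers $g_0(t)$ are the coefficients of $(1-z^{-2})^{\mu+2}$.

For $\lambda\in\Omega$, put $y=a-\lambda\in(-1,1)$. Then $g_\lambda(t)=O(a)$ for $t<r$, and for $t\ge r$,
$$|g_\lambda(t)|\le(a+1)|y|^{t-r}(1-y^2)^{\mu+2}\le(a+1)\Big(\frac{2\mu+4}{t-r+2\mu+4}\Big)^{\mu+2}.$$
So A3) holds with $\Gamma=O(a)$ on every undirected graph satisfying A1). As $a\to\infty$, (11) gives
$$\Theta=O(a^2),\qquad T=O(a^{2/\mu}),\qquad J=O(a^{2/\mu}\log a),\qquad L=O(a^{2+2/\mu}\log a).$$
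Thus $\limsup_{a\to\infty}R^*(a)/\log_2a\le2+4/\mu$, and $\mu$ is arbitrary. ∎

**Proof of Theorem 5.** The constants $c_1,c_2,\dots$ depend only on $a$. By A1),
$$a-1<K\lambda_2\le K\lambda_N<a+1.$$

Let $\vartheta\in\{0,1\}^N$, and start from $x(0)=\frac\alpha2(\gamma/a)^{t_0}\vartheta$. For large $t_0$, this lies in the given neighborhood. All quantizer outputs vanish until $x(t_0)=\frac\alpha2\gamma^{t_0}\vartheta$ is reached, with $\hat x(t_0)=\hat u(t_0)=0$. After shifting time and rescaling, we may therefore assume that $\alpha=1$ and $x(0)=\vartheta/2$, and that $|E_j(t)|\le(L_y+\frac12)\gamma^t$ for every $\vartheta$.

We first bound the inputs. For $\vartheta=\mathbf 1$ we have $u\equiv0$ and $E_j(1)=a/2-G$, so $|G|\le c_1L_y$. For any $\vartheta$, let $\varsigma(t)$ be the stack of the terms $\gamma^tGQ_{1,L_y}(\gamma^{-t}E_j(t))$. Then $\|\varsigma(t)\|_\infty\le c_1L_y^2\gamma^t$, and
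$$u(t)-\hat u(t)=E(t+1)-aE(t)+\varsigma(t),\qquad u(t+1)=au(t)-K\mathcal L\big(\hat u(t)+\varsigma(t)\big).$$
The first identity gives $\|u(t)-\hat u(t)\|_\infty\le c_2L_y^2\gamma^t$. Since $\|K\mathcal L\|_\infty\le2K\lambda_N<2(a+1)$, the second gives $\|u(t+1)\|_\infty\le c_3L_y^2\gamma^t$ whenever $\hat u(t)=0$.

If $\alpha_u>2c_3L_y^2$, induction shows that $\hat u\equiv0$. Otherwise $\|\hat u(t)\|_\infty\le tL_u\alpha_u\le2c_3tL_y^2L_u$. In both cases,
$$\|u(t)\|_\infty\le c_4(t+1)L_y^2L_u.$$

Next we bound the disagreement. The matrix $W=I-\mathcal L/\lambda_N$ is symmetric and stochastic, and its norm on $\mathbf 1^\perp$ is less than $2/(a+1)$. For some $k\le c_5\ln(2N)$, we thus have $\|W^ky\|_\infty\le\frac12\|y\|_\infty$ for all $y\perp\mathbf 1$. Consequently,
$$\|y\|_\infty\le2\|y-W^ky\|_\infty\le\frac{2k}{\lambda_N}\|\mathcal Ly\|_\infty\le\frac{2k}{a-1}\|K\mathcal Ly\|_\infty.$$
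Applying this to $\hat x(t)$ minus its mean, and using the bound on $E$, gives
$$\max_{i,j}|x_i(t)-x_j(t)|\le c_6(t+1)L_y^2L_u\ln(2N).\tag{A.1}$$

Now choose $i$ and $j$ at distance $D$. Let $\vartheta$ be the indicator of the nodes at distance less than $D/2$ from $i$, and put $t=\lceil D/2\rceil-1$. By induction on (1), (2) and (19), the variables $x$, $\hat x$ and $\hat u$ of a node at time $t$ depend only on the initial states within distance $t$. So node $i$ behaves as for $\vartheta=\mathbf 1$, and node $j$ as for $\vartheta=0$. Hence $x_i(t)=a^t/2$ and $x_j(t)=0$, and (A.1) gives the stated inequality.

For the last assertion, choose a prime $p\equiv1\pmod4$ with $p\ge4a^2$. By [16], there are arbitrarily large connected $(p+1)$-regular graphs whose adjacency eigenvalues other than $p+1$ have modulus at most $2\sqrt p$. With edge weights $a/(p+1)$ and $K=1$, they satisfy A1). Their diameters are at least $\log_{p+1}N-1$. The rate of (19) is at least $\frac12\log_2(L_y^2L_u)$, and so it is at least a positive multiple of $\log N$ for large $N$. ∎
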